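# A short derivation of the HJB equation for the upper robustified dynamic Orlicz risk based on Young's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshioka and Yoshioka obtained a Hamilton–Jacobi–Bellman equation, and a closed-form solution of it, for the worst-case exponential disutility of a finite superposition of Cox–Ingersoll–Ross processes with tempered stable jumps. We give a short proof of this result over their whole parameter range. As in their derivation, the Orlicz recursion is understood in the limit of a vanishing step, and the disutility is assumed to be regular, which here means smooth and of exponential growth. Young's inequality is applied before any limit is taken. It identifies the worst-case model, supplies the integrability needed in Itô's formula, and allows the supremum and the limit to be exchanged for steps stopped near the current state. The printed statement needs two corrections, one to the jump divergence and one to a factor in the equation. We prove the corrected statement and show why the corrections are needed. The closed-form solution is unchanged.

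**Keywords**

dynamic Orlicz risks; model uncertainty; Tsallis divergence; Young's inequality; affine processes; Hamilton–Jacobi–Bellman equation

## 1. Introduction

### 1.1 Problem background

A stochastic model of water quality is usually fitted to limited data, so a risk index computed from it should allow for errors in the model. The dynamic robust Orlicz premium of Bellini, Laeven, and Rosazza Gianin [1] is such an index. A convex function expresses aversion to risk, and a penalized supremum over probability measures expresses aversion to uncertainty. Yoshioka et al. [2] connected this premium heuristically with a Hamilton–Jacobi–Bellman (HJB) equation for jump-driven population dynamics.

Yoshioka and Yoshioka [3] treated sums of jump Cox–Ingersoll–Ross (JCIR) processes, which approximate long-memory environmental variables. Their main theoretical result [3, Proposition 1] gives the HJB equation for the upper bound of an exponential disutility and solves it in closed form. Theirs is the only proof known to us. It first passes to the small-time limit inside the supremum, which is a formal step. It then doubles the variables, evaluates four auxiliary limits, solves two maximization problems, and finally checks integrability.

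Several related ideas are well established. Differentiating a certainty equivalent in time underlies stochastic differential utility [4]. Generators of worst-case expectations have been studied through nonlinear semigroups [5,6], a theory that is not needed here. The duality between Tsallis divergence and the $q$-exponential function has been used for risk measures [7,8], and the convex conjugates of power divergences are listed in [9, Lemma 2].

### 1.2 Objective and contributions

This paper aims at a simpler proof of [3, Proposition 1]. We maximize first and take the limit afterwards. The maximization then concerns real numbers only and is Young's inequality. The same inequality dominates every jump integral in the argument. We divide by the mean length of a stopped step, a device borrowed from Dynkin's characteristic operator [10], so the limit follows from the continuity of one function. The HJB equation is then the chain rule at a single point. The use of Itô's formula and the exponential-affine ansatz are taken from [3]; the ansatz is standard for affine processes [11].

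The proposition is not true exactly as printed, and we make two corrections.

- The jump term of [3, Eq. (29)] must be multiplied by the unknown function. This factor is present in [3, Eq. (71)].
- The jump divergence in [3, Eq. (21)] is given the weights $c_i$ and the index $1/q$ in place of $q$. This is the divergence for which the maximum claimed in [3, Eq. (69)] is correct.

Neither correction restricts the parameters or alters the solution.

**Section 2** describes the model. **Section 3** defines the Orlicz risk and states the result, and **Section 4** concludes. **Appendix A** contains the whole proof. **Appendix B**, which the proof does not use, explains why the corrections and the vanishing step are needed.

## 2. Stochastic model

We work on a filtered probability space with probability $\mathbb P$ that satisfies the usual conditions. Fix $n\in\mathbb N$ and positive constants $a,\sigma,r_i,c_i$ ($i=1,\dots,n$) with $\sum_i c_i=1$. As in [3], the Lévy measure is tempered stable:

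$$v(\mathrm dz)=\gamma z^{-1-\alpha}e^{-\beta z}\,\mathrm dz,\quad z>0, \tag{1}$$

with $\beta,\gamma>0$ and $\alpha<1$. In particular,

$$\int_0^\infty \min\{z,1\}\,e^{\theta z}\,v(\mathrm dz)<\infty\quad\text{for }\theta<\beta. \tag{2}$$

Let $B^{(i)}$ be standard Brownian motions and $L^{(i)}$ driftless subordinators with Lévy measures $c_iv$, all independent. The environmental variable is $Y_s=\sum_iX^{(i)}_s$, where

$$\mathrm dX^{(i)}_s=\big(ac_i-r_iX^{(i)}_s\big)\mathrm ds+\sigma\sqrt{r_iX^{(i)}_s}\,\mathrm dB^{(i)}_s+\mathrm dL^{(i)}_s. \tag{3}$$

For each initial state $X_t=x\in[0,\infty)^n$, this system has a unique nonnegative càdlàg strong solution [12]. All expectations below refer to this initial state.

Let $e_i$ be the $i$th unit vector and $\partial_i=\partial/\partial x_i$. For a function $f(t,x)$, set

$$\begin{gathered}
\mathcal Lf=\partial_tf+\sum_{i=1}^n\Big((ac_i-r_ix_i)\partial_if+\frac{\sigma^2}{2}r_ix_i\,\partial_i^2f\Big),\\
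S_if=\sigma\sqrt{r_ix_i}\,\partial_if,\qquad J_if=f(t,x+ze_i)-f(t,x).
\end{gathered} \tag{4}$$

## 3. Orlicz risk

### 3.1 Orlicz function and relative entropy

The Orlicz function $\Phi:[0,\infty)\to[0,\infty)$ is strictly increasing, convex, and $C^2$ on $(0,\infty)$, with $\Phi(0)=0$ and $\Phi(1)=1$. Hence $\Phi'(1)\ge1$. We also fix a terminal time $T$, a parameter $q\in(0,1)$, and uncertainty aversion coefficients $\lambda_\phi,\lambda_\varphi>0$.

A *distortion* is a probability $\mathbb Q\ll\mathbb P$, together with predictable coefficients $\phi^{(i)}_s\in\mathbb R$ and $\varphi^{(i)}_s(z)\ge0$ for $t\le s\le T$, such that under $\mathbb Q$:

- $W=B-\int_t^{\cdot}\phi_s\,\mathrm ds$ is a Brownian motion;
- the jump measure of $L^{(i)}$ has the compensator $c_i\varphi^{(i)}_s(z)\,v(\mathrm dz)\,\mathrm ds$.

Its cost per unit time is

$$\ell(\phi,\varphi)=\sum_{i=1}^n\left(\frac{(\phi^{(i)})^2}{2\lambda_\phi}+\frac{c_i}{\lambda_\varphi}\int_0^\infty D\big(\varphi^{(i)}(z)\big)v(\mathrm dz)\right),\qquad D(w)=\frac{qw^{1/q}-w+1-q}{1-q}. \tag{5}$$

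The first term is the Kullback–Leibler divergence, and the second is the Tsallis divergence of index $1/q$. The function $D$ is strictly convex with $D(1)=D'(1)=0$, so $\ell\ge0$.

We call $(\phi,\varphi)$ *frozen* if it is deterministic, independent of time, and satisfies $\ell(\phi,\varphi)<\infty$. Every frozen pair defines a distortion. Indeed, by Girsanov's theorem for Lévy processes [13, Theorem IV.4.39], a deterministic time-independent pair does so whenever $\int(\sqrt{\varphi^{(i)}}-1)^2\mathrm dv<\infty$ for each $i$. This condition holds because $D''(1)>0$ and $D$ grows superlinearly, so that $(\sqrt w-1)^2/D(w)$ is bounded.

Writing $u_+=\max\{u,0\}$, we set

$$\exp_q(u)=\big(1+(1-q)u\big)_+^{1/(1-q)},\qquad G(u)=\exp_q(u)-1. \tag{6}$$

The function $G$ is convex and nondecreasing with $G(0)=0$. Hence $|G(u)|\le G(|u|)$.

### 3.2 Formulation for the upper bound

In [3, Eqs. (25)–(26)], the upper bound $\Psi_t=\Psi(t,X_t)$ of the exponential disutility is introduced through

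$$\sup_{\mathbb Q}\mathbb E_{\mathbb Q}\left[\Phi\Big(\frac{\Psi_{t+k}}{\Psi_t}\Big)-\int_t^{t+k}\ell(\phi_s,\varphi_s)\,\mathrm ds\right]-1=0,\qquad \Psi_T=e^{pY_T}. \tag{7}$$

The recursion is then divided by the length of the step, which is sent to zero. To make this limit precise, we end the step when the state has moved a distance $k$. For $0<k<T-t$, let

$$\zeta=\min\big\{t+k,\ \inf\{s\ge t:|X_s-x|\ge k\}\big\}.$$

By right-continuity, $\zeta>t$. For a distortion with finite expected cost up to $\zeta$, set

$$\Delta_k(\mathbb Q)=\frac{1}{\mathbb E_{\mathbb Q}[\zeta-t]}\left(\mathbb E_{\mathbb Q}\left[\Phi\Big(\frac{\Psi(\zeta,X_\zeta)}{\Psi(t,x)}\Big)-\int_t^\zeta\ell(\phi_s,\varphi_s)\,\mathrm ds\right]-1\right). \tag{8}$$

A jump at time $\zeta$ is counted in full. The *Orlicz recursion in continuous time* is

$$\lim_{k\to+0}\ \sup_{\mathbb Q}\Delta_k(\mathbb Q)=0\qquad\text{for all }t<T,\ x\in[0,\infty)^n. \tag{9}$$

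In [3], $\Psi$ is assumed to be sufficiently smooth, without further specification. We call $\Psi$ *regular* if it is positive and $C^{1,2}$ on $(-\infty,T)\times\mathbb R^n$ and satisfies

$$\Psi(s,y+ze_i)\le Ce^{pz},\quad z>0, \tag{10}$$

with $C$ locally uniform in $(s,y)$. This is the growth rate of the terminal value, and it serves only to control the jump integrals. Finally, set

$$\bar\lambda=\frac{\Phi'(1)^2\lambda_\phi+\Phi''(1)}{\Phi'(1)},\qquad \kappa=\frac{\sigma^2(1+\bar\lambda)}{2}.$$

The following is the corrected form of [3, Proposition 1]. It is proved in **Appendix A**.

***Proposition 1***

*Assume $0<q<1$ and $0<p<\min\{1/\kappa,\beta\}$. Assume also that, for some $C_0,C_1>0$ and $m\in\big(1,\frac{\beta}{p}(1-q)\big)$,*

$$\Phi(y)\le C_0y^m+C_1,\quad y\ge0. \tag{11}$$

*(i) For every regular $\Psi$, every $t<T$, and every $x\in[0,\infty)^n$,*

$$\lim_{k\to+0}\ \sup_{\mathbb Q}\Delta_k(\mathbb Q)=\max_{\mathbb Q\ \mathrm{frozen}}\ \lim_{k\to+0}\Delta_k(\mathbb Q)=\frac{\Phi'(1)}{\Psi(t,x)}\,\mathcal H\Psi(t,x), \tag{12}$$

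*where*

$$\begin{aligned}
\mathcal H\Psi={}&\mathcal L\Psi+\frac{\bar\lambda}{\Psi}\sum_{i=1}^n\frac{\sigma^2}{2}r_ix_i(\partial_i\Psi)^2\\
&+\frac{\Psi}{\lambda_\varphi\Phi'(1)}\sum_{i=1}^nc_i\int_0^\infty\left\{\exp_q\left(\lambda_\varphi\Big(\Phi\Big(\frac{\Psi(t,x+ze_i)}{\Psi(t,x)}\Big)-1\Big)\right)-1\right\}v(\mathrm dz).
\end{aligned} \tag{13}$$

*Thus a regular $\Psi$ satisfies the recursion (9) if and only if it solves the HJB equation $\mathcal H\Psi=0$ on $(-\infty,T)\times[0,\infty)^n$.*

*(ii) On all of $(-\infty,T)\times\mathbb R^n$, the HJB equation with the terminal condition $\Psi(T,x)=\exp(p\sum_ix_i)$ has the regular $C^\infty$ solution*

$$\Psi(t,x)=\exp\Big(\sum_{i=1}^n\rho^{(i)}_tx_i+\tau_t\Big), \tag{14}$$

*where*

$$\rho^{(i)}_t=\frac{1}{\kappa+\big(\frac1p-\kappa\big)e^{r_i(T-t)}},\qquad \frac{\mathrm d\tau_t}{\mathrm dt}+\sum_{i=1}^nc_iK\big(\rho^{(i)}_t\big)=0,\qquad\tau_T=0, \tag{15}$$

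*and*

$$K(u)=au+\frac{1}{\lambda_\varphi\Phi'(1)}\int_0^\infty\Big\{\exp_q\big(\lambda_\varphi(\Phi(e^{uz})-1)\big)-1\Big\}v(\mathrm dz). \tag{16}$$

***Remark 1*** The middle member of (12) is the maximum, over frozen pairs, of the penalized generator (18) below at $(t,x)$. With the divergence (5), this is exactly the quantity in [3, Eq. (59)], from which the HJB equation is computed there. Stopping the step therefore leads to the same problem. The first equality in (12) shows in addition that random, time-dependent distortions give nothing more.

***Remark 2*** In [3], $\varphi$ is required to be positive. The maximizer (20) below is positive whenever the $q$-exponential is defined in the sense of [3], that is, whenever its base in (6) is positive. This always holds for the solution (14).

***Remark 3*** The function $D(w^q)$ is the integrand printed in [3, Eq. (21)]. Instead of changing the index, one may therefore keep that integrand, with the weights $c_i$, and distort the Lévy measure by $\varphi^q$. This is the convention of [7,8], and under it the maximizer is the one stated in [3, Eq. (70)].

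## 4. Conclusions

We derived the HJB equation for the upper Orlicz risk of a finite superposition of JCIR processes, for regular disutilities and with the corrected divergence, from Young's inequality and one application of Itô's formula. The closed-form solution of [3] satisfies the continuous-time recursion throughout the parameter range stated there. The lower bound, the limit $n\to\infty$, and the uniqueness of solutions are not part of [3, Proposition 1] and were not considered.

## Appendix A. Proof of Proposition 1

The first two steps prove (i), and the third proves (ii).

**Step 1: Young's inequality.** For $w\ge0$ and $A\in\mathbb R$, Young's inequality with exponents $1/q$ and $1/(1-q)$ gives $wA\le qw^{1/q}+(1-q)A_+^{1/(1-q)}$, with equality at $w=A_+^{q/(1-q)}$. For $A=1+(1-q)u$, this reads

$$wu\le D(w)+G(u),\qquad\text{with equality at }w=\exp_q(u)^q. \tag{17}$$

Fix $(t,x)$ and put $g(s,y)=\Phi\big(\Psi(s,y)/\Psi(t,x)\big)$. Then $g$ is $C^{1,2}$ and $g(t,x)=1$. Define two functions of $(s,y)$:

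$$h^{\phi,\varphi}=\mathcal Lg+\sum_{i=1}^n\Big(\phi^{(i)}S_ig+c_i\int_0^\infty\varphi^{(i)}J_ig\,\mathrm dv\Big)-\ell(\phi,\varphi), \tag{18}$$

$$H=\mathcal Lg+\sum_{i=1}^n\Big(\frac{\lambda_\phi}{2}(S_ig)^2+\frac{c_i}{\lambda_\varphi}\int_0^\infty G(\lambda_\varphi J_ig)\,\mathrm dv\Big). \tag{19}$$

By completing the square in $\phi^{(i)}$ and applying (17) with $u=\lambda_\varphi J_ig$, we have $h^{\phi,\varphi}\le H$. Equality holds at $(t,x)$ for

$$\phi^{(i)}_*=\lambda_\phi S_ig(t,x),\qquad\varphi^{(i)}_*(z)=\exp_q\big(\lambda_\varphi J_ig(t,x,z)\big)^q. \tag{20}$$

We check that the integrals converge. Let $U_k=[t,t+k]\times\{y\in[0,\infty)^n:|y-x|\le k\}$ with $k<T-t$. On $U_k$,

$$|J_ig|\le b(z):=C\min\{z,1\}e^{mpz}, \tag{21}$$

by the mean value theorem for $z\le1$ and by (10)–(11) for $z>1$. The function $G(\lambda_\varphi b)$ is at most a constant multiple of $\min\{z,1\}e^{mpz/(1-q)}$. It is $v$-integrable by (2), because $mp/(1-q)<\beta$. Using (17) again, we obtain on $U_k$

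$$|G(\lambda_\varphi J_ig)|\le G(\lambda_\varphi b),\qquad\lambda_\varphi\varphi^{(i)}|J_ig|\le D(\varphi^{(i)})+G(\lambda_\varphi b). \tag{22}$$

By dominated convergence, $H$ is finite and continuous on $U_k$, and so is $h^{\phi,\varphi}$ for each frozen pair.

The pair (20) is frozen. Indeed, $|\eta^q-1|\le|\eta-1|$ for $\eta\ge0$, so

$$(1-q)D(\eta^q)=q(\eta-1)-(\eta^q-1)\le2|\eta-1|.$$

Hence $(1-q)D(\varphi^{(i)}_*)\le2G(\lambda_\varphi b)$, which is integrable.

**Step 2: The HJB equation.** Let $\mathbb Q$ be any distortion with finite expected cost up to $\zeta$. Apply Itô's formula to $g(s,X_s)$ on $[t,\zeta]$, noting that the $L^{(i)}$ have finite variation and no common jumps. On this interval, $(s,X_{s-})\in U_k$. The integrals with respect to $W$ therefore have bounded integrands, and the jump terms are absolutely integrable in expectation by (22). The martingale terms thus have mean zero, and

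$$\Delta_k(\mathbb Q)=\frac{\mathbb E_{\mathbb Q}\big[\int_t^\zeta h^{\phi_s,\varphi_s}(s,X_s)\,\mathrm ds\big]}{\mathbb E_{\mathbb Q}[\zeta-t]}. \tag{23}$$

The right-hand side is an average over points of $U_k$, and $U_k$ shrinks to $(t,x)$ as $k\to+0$. This has two consequences.

- For every $\mathbb Q$, we have $\Delta_k(\mathbb Q)\le\max_{U_k}H$. This bound does not depend on $\mathbb Q$ and tends to $H(t,x)$.
- For a frozen pair, $\Delta_k(\mathbb Q)\to h^{\phi,\varphi}(t,x)\le H(t,x)$, with equality for the pair (20).

The first two members of (12) therefore both equal $H(t,x)$.

At the point $(t,x)$, the argument of $\Phi$ in $g$ equals 1. The chain rule and the definition of $J_i$ give

$$\begin{gathered}
\mathcal Lg=\Phi'(1)\frac{\mathcal L\Psi}{\Psi}+\frac{\Phi''(1)}{2}\sum_{i=1}^n\Big(\frac{S_i\Psi}{\Psi}\Big)^2,\\
S_ig=\Phi'(1)\frac{S_i\Psi}{\Psi},\qquad J_ig=\Phi\Big(\frac{\Psi(t,x+ze_i)}{\Psi(t,x)}\Big)-1.
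\end{gathered} \tag{24}$$

Since $\Phi''(1)+\lambda_\phi\Phi'(1)^2=\Phi'(1)\bar\lambda$, inserting (24) into (19) yields $H(t,x)=\Phi'(1)\mathcal H\Psi/\Psi$. This proves (i).

**Step 3: The closed-form solution.** Put $F(w)=G\big(\lambda_\varphi(\Phi(e^w)-1)\big)$ for $w\ge0$. As in Step 1, $0\le F(w)\le C\min\{w,1\}e^{mw/(1-q)}$. The substitution $w=uz$ turns the integral in (16) into

$$\gamma u^\alpha\int_0^\infty F(w)\,w^{-1-\alpha}e^{-\beta w/u}\,\mathrm dw. \tag{25}$$

This integral is a Laplace transform evaluated at $\beta/u$. Hence $K$ is finite and $C^\infty$ for $0<u<\beta(1-q)/m$, an interval that contains $(0,p]$.

Because $1/p>\kappa$, we have $0<\rho^{(i)}_t\le p=\rho^{(i)}_T$ for $t\le T$. Consequently, $\tau_t=\sum_ic_i\int_t^TK(\rho^{(i)}_s)\,\mathrm ds$ is well defined, and the function (14) is $C^\infty$, is regular, and has the required terminal value. For every $x\in\mathbb R^n$, substituting it into (13) gives

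$$\frac{\mathcal H\Psi}{\Psi}=\left[\frac{\mathrm d\tau_t}{\mathrm dt}+\sum_{i=1}^nc_iK\big(\rho^{(i)}_t\big)\right]-\sum_{i=1}^nx_i\big(\rho^{(i)}_t\big)^2\left[\Big(\frac{\mathrm d}{\mathrm dt}+r_i\Big)\Big(\frac{1}{\rho^{(i)}_t}-\kappa\Big)\right]. \tag{26}$$

The first bracket vanishes by (15). The remaining brackets vanish because $1/\rho^{(i)}_t-\kappa$ is a constant multiple of $e^{-r_it}$. This proves (ii). ∎

## Appendix B. On the printed formulation

Throughout this appendix, $\Psi$ is the solution (14), $t<T$, and $x\in[0,\infty)^n$.

### B.1 The factor in the jump term

Write the last term of (13) as $\Psi I$. Then $I>0$, and $I$ depends only on $t$. In [3, Eq. (29)], this term is printed as $I$. The left-hand side of the printed equation is thus $\mathcal H\Psi+(1-\Psi)I=(1-\Psi)I$, which is nonzero wherever $\Psi\ne1$.

### B.2 The jump divergence

The integrand printed in [3, Eq. (21)] grows only linearly:

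$$\frac{1-q-w^q+qw}{1-q}\le1+\frac{q}{1-q}w. \tag{27}$$

In contrast, $J_1g(t,x,z)=\Phi\big(e^{\rho^{(1)}_tz}\big)-1$ tends to infinity with $z$. Choose an interval $[z_0,z_0+1]$, with $z_0>0$, on which $c_1\lambda_\varphi J_1g\ge1+q/(1-q)$. Let $\varphi^{(1)}=N$ on this interval and leave everything else undistorted. With the printed integrand in place of $D$, weighted by $c_1$ or not, $h^{\phi,\varphi}(t,x)\to+\infty$ as $N\to\infty$. The supremum in [3, Eq. (59)] is then infinite rather than zero. This agrees with the formula for the conjugate of a power divergence of index below one [9, Lemma 2].

If the index is corrected but the weights are omitted, (17) gives $G(c_i\lambda_\varphi J_ig)$ in place of $c_iG(\lambda_\varphi J_ig)$ in (19). For $n\ge2$, we have $c_i<1$, and the former is strictly smaller because $G$ is strictly convex on $[0,\infty)$ with $G(0)=0$. The supremum is then negative rather than zero.

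### B.3 The vanishing step

The function $\Psi$ does not satisfy (7) for any fixed $k\in(0,T-t)$. To see this, let $\varphi^{(1)}=N$ on $[1,2]$ and leave everything else undistorted. The linear equation for the mean of (3) gives

$$\mathbb E_{\mathbb Q}\big[X^{(1)}_{t+k}\big]\ge Nc_1\frac{1-e^{-r_1k}}{r_1}\int_1^2z\,v(\mathrm dz). \tag{28}$$

The other coordinates are nonnegative, and $\Phi(y)\ge y-1$. By Jensen's inequality, $\mathbb E_{\mathbb Q}[\Phi(\Psi_{t+k}/\Psi_t)]$ therefore grows at least exponentially in $N$. The cost is $O(N^{1/q})$ for both the printed and the corrected divergence, so the supremum in (7) is infinite. This is why the recursion is localized and read in the limit, as in (9).
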